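# Fog of War Chess: Winning Faster and with Less Material

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Fog of War chess, a player sees only the squares that their pieces can reach. Gehnen and Stannat proved that a king with a queen, or with two rooks, can guarantee a win against a lone king, while a king with one rook cannot. We strengthen this picture in three ways, assuming as they do that the stronger side starts and knows the initial position, and that the draw rules are ignored. First, the queen wins from every position within 47 moves, which answers their question about the fifty-move rule. Second, a single rook wins from every position with probability one. Third, a bishop or a knight can replace the second rook, provided that the king initially guards this piece and is not on an edge. If the king guards the rook as well, this win needs no knowledge of the opponent's position.

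## 1 Introduction

Fog of War chess is a chess variant in which each player sees only part of the board. It is played widely online, and Zhang and Sandholm have built a program that plays it at a superhuman level [5].

The theory of its endgames was started by Gehnen and Stannat [4]. They let White move first against a lone Black king whose initial square is known, and proved the following:

- King and queen guarantee a win.
- King and rook do not guarantee a win if the Black king starts unattacked on one of the 16 central squares.
- King and two rooks guarantee a win.

They left all endgames with bishops or knights open. They also suspected that their queen strategy needs more than 50 moves, and asked whether some other strategy stays within this limit. We know of no later progress on either question.

Related endgames have been studied in Kriegspiel. Boyce [2] gave a strategy for the rook. Ferguson [3] showed that bishop and knight win with probability one when the king initially guards both. These strategies do not transfer directly: in Kriegspiel a player may try a king move next to the hidden king at no cost, whereas here such a move can lose the game.

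After fixing the rules, we treat three endgames. Section 2 shows that the queen wins from every known position within 47 moves (Theorem 6). Section 3 shows that the rook wins from every known position with probability one, even on an n × n board (Theorem 8). Section 4 shows that a rook and a *minor piece*, that is, a bishop or a knight, guarantee a win if the king is off the edge and guards the minor piece (Theorem 15). We end with open questions.

### 1.1 Rules

We use the rules of [4].

- The pieces have their usual moves, and passing is not allowed. We never castle.
- After every move of either side, a player sees the squares to which their pieces can move, including an enemy piece standing there.
- A player wins by capturing the enemy king. Moving onto an attacked square is legal, so there is no stalemate.
- The repetition rule and the fifty-move rule are ignored.

White always moves first, and Black has only a king. The board is 8 × 8 unless stated otherwise. White *guarantees* a win if one deterministic strategy wins against every sequence of Black moves.

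### 1.2 Notation

We use algebraic notation and write, for example, (a–c, 1–3) for a rectangle. We also use coordinates (file, rank) relative to a stated origin. Rotations and reflections of the board are used freely.

A square is *covered* if White could capture a Black king standing on it. A White piece on a covered square is *guarded*. White captures the Black king whenever possible, so we may assume that Black moves only to uncovered squares. In particular, the Black king never obstructs a White move. It is *trapped* if Black is to move and all its neighbouring squares are covered. White then wins with the next move.

A White move is *safe* if afterwards the Black king is adjacent neither to the White king nor to an unguarded piece. White *reaches* a configuration if White obtains it by safe moves or wins earlier.

We list and count only White's moves, including the final capture. Black replies after each of them. A move to the square that a piece already occupies is skipped.

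## 2 Queen and King vs. King

A *wall* is a configuration, with White to move, in which up to symmetry

- the queen (or rook) is on some rank r,
- the White king is adjacent to this piece and on rank r − 1, and
- White knows that the Black king is above rank r.

The *depth* of the wall is the number of ranks above r. On the usual board it is at most six. Our strategy has two stages:

1. White builds a wall in at most two moves.
2. White reduces its depth and captures the Black king in at most 45 further moves.

### 2.1 Preparing Observations

A queen covers all her neighbouring squares. Hence she cannot be captured after a White move that leaves her in place [4]. Behind a queen's wall, the White king can therefore walk freely along its rank.

### 2.2 Stage 1: Building a wall

The first lemma refines the two-route argument of [4, Lemma 5]. We include the rook for later use.

**Lemma 1.** *On an n × n board with n ≥ 3, let White have a king and one piece P, and let White know the initial position. Then White reaches a wall within two moves if P is a queen, and within three moves if P is a rook.*

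*Proof.* Let the White king be on (0,0), P on (a,b), and the Black king on an uncovered square (x,y). By symmetry, 0 ≤ x ≤ y, y ≥ 2, and file 1 exists. We bring P to the guarded square (1,1).

If a = 1 or b = 1, this takes at most one move. Otherwise P travels via (a,1), with two exceptions.

- The way to (a,1) is blocked. Then a = 0 and b < 0, and P travels safely via (1,b).
- The square (a,1) is adjacent to the Black king but not to the White king. Then y = 2 and a ≥ 2. Since P does not cover (x,y), we have a = x + 1 and b ≠ 2. The route via (1,b) is therefore safe unless b = 3. If b = 3, then P is diagonally adjacent to the Black king, so P is a rook. It travels safely via (a,0) and (1,0).

Consider the moment when P arrives on (1,1). Black has made at most one move, or two moves in the last case, where x ≥ 1 and the rook has kept Black off rank 0. So the Black king is on a file ≥ −1 and a rank ≥ 1.

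If it is on rank 1, then P sees it. It is then on a file ≥ 2, and White has a wall on file 1. Otherwise White has a wall on rank 1. ∎

### 2.3 Stage 2: Reducing the depth

Suppose the queen has just made a safe move to (0,0) and sees the Black king above her on her file. Suppose also that the White king is on (−1,−1) or (0,−1). If there are p ranks above the queen and q files to her right, with 1 ≤ q ≤ 5, we call this a *sighting of type (p,q)*. Let s(p,q) be the number of further moves White needs in the worst case.

After a sighting, Black must move to file −1 or 1, and to a rank ≥ 2. The next two lemmas use this. Their manoeuvres build on [4, Lemmas 8 and 10].

**Lemma 2.** *From a sighting of type (p,q) with 3 ≤ p ≤ 5, White reaches in two moves either a wall of depth p − 1 with the king off the edge, or a sighting of type (q, p − 1). The latter requires q ≥ 2.*

*Proof.* White plays K(−1,0), which is not an edge square. After Black's reply, the Black king is on a rank ≥ 2 or on (2,1), because (−2,1), (−1,1), (0,1) and (1,1) are covered.

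White now plays Q(0,1), where the queen is guarded. If she sees the Black king on (2,1), exchanging ranks and files gives a sighting of type (q, p − 1). Otherwise White has the wall. ∎

**Lemma 3.** *For p ≤ 2 we have s(p,1) ≤ 2, s(p,2) ≤ 3 and s(p,3) ≤ 5.*

*Proof.* If p = 1, the Black king is already trapped. If p = 2, it moves to (−1,2) or (1,2).

1. White plays K(−1,0). The only possible reply is from (1,2) to (2,1). For q = 1, this square does not exist.
2. White plays K(0,1). The only replies are (3,1) and (3,2). For q = 2, these squares do not exist.
3. White plays K(1,1), which keeps Black on these two squares. Then Q(3,−3) traps the Black king.

One more move captures it. ∎

To obtain sightings, White *sweeps* along the wall. The king and the queen stay on their ranks, so we name only the files. By symmetry, the king starts on one of the files a–d. White first brings the king to c and the queen to a:

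| King starts on | a | b | c | d |
|---|---|---|---|---|
| Preparation | Kb, Qa, Kc | Qa, Kc | Qb, Qa | Kc, Qb, Qa |

In the last two columns, Qa is unguarded. It is still safe, since from b the queen covered every square from which Black could capture her on a.

The Black king is now to the right of the queen. White continues as follows and stops at the first sighting.

| Move number | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 |
|---|---|---|---|---|---|---|---|---|---|
| Move | Qb | Kd | Qc | Qd | Qe | Ke | Qf | Kf | Qg |
| q in a sighting | 1 | | 2 | 3 | 3 | | 2 | | 1 |

Every queen move here ends next to her king. For sightings on b, c and d, we reflect the board. As long as there is no sighting, the Black king stays to the right of the queen.

**Lemma 4.** *From a wall of depth at most two, White wins within 13 moves, and within 12 if the king is off the edge. From walls of depth three and four, White wins within 24 and 34 moves, respectively.*

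*Proof.* **Depth at most two.** White shortens the preparation and only walks the king to c. This takes at most two moves, and at most one if the king is off the edge.

After Qb and Kd, a Black king on the a-file is trapped, so the rest of the sweep works as before. By Lemma 3, a sighting ends the game by move

max(1+2, 3+3, 4+5, 5+5, 7+3, 9+2) = 11,

counted from the start of the sweep. Without a sighting, the queen ends on g and the Black king can only be on h8. The waiting move Ke traps it, and move 11 captures it.

Lemmas 2 and 3 now give s(3,1), s(3,2) ≤ 14 and s(3,3) ≤ 16.

**Depth three.** White prepares and sweeps up to move 7. Without a sighting, White then has a wall of depth two on the f-file, with the king on e4. The total is at most 3 + max(5+16, 7+14, 7+12) = 24.

Consequently s(4,q) ≤ 26 for q ≤ 3, and s(4,4) ≤ 28.

**Depth four.** White prepares and sweeps up to move 5. Without a sighting, White then has a wall of depth three on the e-file. The total is at most 3 + 5 + max(26, 24) = 34. ∎

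For the two largest depths, we save time by reusing what White has already learned.

**Lemma 5.** *From a wall of depth five or six, White wins within 45 moves.*

*Proof.* Lemma 2 and the bounds just proved give s(5,1), s(5,4) ≤ 36 and s(5,5) ≤ 38.

Let X be the configuration with the White king on b2, the queen on b3, the Black king in (c–h, 4–8), and White to move. From X, White plays Qc3, Kc2, Qd3, stopping at a sighting. The possible outcomes are

- a sighting of type (5,5) after one move,
- a sighting of type (5,4) after three moves, or
- a wall of depth four on the d-file after three moves.

So White wins from X within 39 moves.

**Depth five.** The king walks to b2 in at most two moves, and White plays Qa3, Qb3. This gives X or a sighting of type (5,1). The total is at most 4 + 39 = 43.

**Depth six.** The king walks to b1 in at most two moves. White then plays all three moves Qa2, Qb2, Qc2.

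- Suppose the queen saw the Black king on her file after Qb2 or Qc2. Then it is now on one of the files a–d, and not on the covered square d3. So Qe2 is safe and confines it to (a–d, 3–8). After Kc1, Kd1, Ke1, Kf2, White has a wall of depth four on the e-file. The total is at most 10 + 34 = 44.
- Otherwise the Black king is in (d–h, 3–8). Then Kb2 gives the reflection of X in the diagonal a1–h8. The total is at most 6 + 39 = 45. ∎

Lemmas 1, 4 and 5 together give the result of this section.

**Theorem 6.** *Let White have a king and a queen, move first, and know the initial position. Then White can guarantee to capture the lone Black king within 47 moves.*

In particular, the fifty-move rule does not save Black if its counter starts at zero.

## 3 Rook and King vs. King

The defence against the rook in [4] lets Black guess every move correctly. We show that White can force Black to guess again and again, without taking any risk. Black may know the initial position and White's strategy, but not White's random choices.

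By Lemma 1, White reaches a wall. Call a move *quiet* if it shifts the king or the rook by one square along its rank and leaves the two adjacent. Quiet moves are safe and preserve the wall. There is always at least one, and there are at most four.

White captures the Black king when possible, and otherwise plays a uniformly random quiet move. Randomising among safe moves is a standard device in games with partial observation (see, e.g., [1]). The point here is that Black cannot avoid all sequences of such moves.

**Lemma 7.** *On an n × n board, fix a deterministic strategy of Black and a play that has led to a wall. Then some sequence of at most 3(n − 1) quiet moves makes Black move onto a covered square.*

*Proof.* We only claim that the sequence exists, so we may choose it knowing Black's position and strategy. Let the rook be on (0,0). By symmetry, the Black king is to its right. We show that within three quiet moves either Black moves onto a covered square, or the rook advances one file with the Black king still to its right.

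If the White king is on (−1,−1), it first moves to (0,−1). White now has a *waiting move*, which switches the king between (0,−1) and (1,−1). If the Black king is now on (1,1), White waits once, and Black has to leave that square. Two cases remain.

**Case 1: The Black king is on a file ≥ 2.** White plays R(1,0).

**Case 2: The Black king is on (1,y) with y ≥ 2.** It sees no square of rank 0 or below. Black therefore gives the same reply to R(1,0) as to the waiting move.

- If this reply goes to file 0, choose the waiting move. The reply is then onto a covered square.
- If it stays on file 1, choose R(1,0). Again the reply is onto a covered square.
- If it goes to file 2, choose R(1,0). The rook has advanced.

With the Black king remaining to its right, the rook can advance at most n − 2 times. This proves the lemma. ∎

**Theorem 8.** *On an n × n board with n ≥ 3, let White have a king and a rook, move first, and know the initial position. Then White has a randomised strategy that never loses and wins with probability one against every strategy of the lone Black king. The expected number of moves is finite.*

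*Proof.* By conditioning on Black's random choices, we may assume that Black's strategy is deterministic. Put L = 3(n − 1). From any wall, White follows the sequence of Lemma 7 with probability at least 4^(−L). Hence Black avoids covered squares during kL quiet moves with probability at most (1 − 4^(−L))^k. This tends to zero geometrically. ∎

On the usual board, no fixed bound on the number of moves can be added to this theorem. Suppose White won with probability one within N moves. There are only finitely many sequences of N Black moves, so some outcome of White's random choices would beat all of them. This would be a guaranteed win, which [4] excludes for the central starting squares.

## 4 Rook, Minor Piece and King vs. King

We return to guaranteed wins on the usual board. The *ring* consists of the eight neighbours of a White king that is not on an edge. A configuration is *compact* if the king is off the edge and both other White pieces are in the ring.

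The strategy has three stages:

1. White gathers the pieces and moves them as a group.
2. White confines the Black king to a rectangle of height four.
3. White shrinks this rectangle.

Confinement to a shrinking rectangle is familiar from Kriegspiel [2]. Here the difficulty is that the Black king can slip past the rook whenever the rook moves onto its file. The minor piece lets White punish this escape.

### 4.1 Stage 1: Moving as a group

Only the next lemma uses the initial square of the Black king.

**Lemma 9.** *Let the White king be off the edge, let the minor piece be in the ring, and let White know the initial position. Then White reaches a compact configuration.*

*Proof.* Let the White king be on (0,0) and the Black king on an uncovered square (x,y). If the rook is outside the ring, we may assume that it is on (a,b) with a ≥ 0 and b ≥ 2. Only the rook moves.

**Case 1: a ≥ 2.** There are two pairs of routes into the ring:

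- via (−1,b) to (−1,1), or via (0,b) to (0,1);
- via (a,−1) to (1,−1), or via (a,0) to (1,0).

If the Black king is adjacent to a waypoint of the first pair, then x ≤ 1 ≤ y. For the second pair, y ≤ 1 ≤ x. Both together would put it on the covered square (1,1). So both waypoints of some pair are safe, and the minor piece blocks at most one of these two routes.

**Case 2: a ≤ 1.** The rook moves to (a,1) unless the minor piece stands there. In that case it travels via (i,b) to (i,1), for one of the two values i ∈ {−1,0,1} other than a.

This fails only if the Black king is adjacent to both waypoints. It is then on neither rank b nor file a, which forces a = 1, x ∈ {−1,0} and y ≥ 2. The rook now moves to (2,b), or to (−3,b) if file 2 does not exist. It then moves down to rank −1. This is safe because the Black king is still on a rank ≥ 1 after one move. Finally, the rook enters the ring along rank −1. ∎

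Moves within the ring are always safe. Single rook steps join the ring into a cycle, so the rook can reach every free ring square. Knight moves also join the ring into a cycle. Bishop moves join the four squares orthogonally adjacent to the king into a cycle. The rook can step aside whenever it is in the way.

**Lemma 10.** *From a compact configuration, White reaches a compact configuration with the king on any prescribed non-edge square. No knowledge of the Black king is needed.*

*Proof.* It suffices to move the king from (0,0) to a non-edge square (0,1). Suppose first that the minor piece is placed as in one of these rows.

| Minor piece | The rook goes within the ring to | and then to |
|---|---|---|
| knight on (−1,0) | (0,1) | (0,2) |
| bishop on (−1,1) | (0,1) | (0,2) |
| bishop on (−1,0) | (1,1) | (1,2) |

On its last square, the rook is guarded by the minor piece and covers rank 2. So K(0,1) is safe, and the configuration is compact again.

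By the remarks above and by reflection, only a bishop on (−1,−1) remains to be treated. With the rook on (−1,0), this bishop can move safely via (−2,0) to (−1,1), provided that (−2,0) exists. The same manoeuvre works on each side of the ring.

If (−2,0) does not exist, then (2,0) does. It is then enough to bring the bishop to (1,−1), from where it passes to (1,1). If (0,−2) exists, the bishop gets to (1,−1) by the same manoeuvre.

Otherwise the king is on b2 and the bishop on a1. White brings the rook to a2 and plays Kb1, Bb2, Bc1, Ra3, Kb2. The first move is safe because b1 has no neighbour outside the old ring except b2. On a3 the rook is guarded by the bishop and covers rank 3, so the last move is safe too. The bishop is now on (1,−1). ∎

### 4.2 Stage 2: Confining the Black king

**Lemma 11.** *From a compact configuration, and without knowledge of the Black king, White reaches the following configuration up to symmetry. The king is on c3, the rook on d4, the minor piece on b3 or c2, and White knows that the Black king is in (a–h, 5–8).*

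*Proof.* By reflection, a bishop may be assumed to have the colour of c2. White brings the king to c3 by Lemma 10, and then brings the rook to a4 as follows.

- **Bishop.** White places the bishop on c2 and the rook on b4, and plays Ra4. The bishop guards this square.
- **Knight.** White places the knight on b3 and the rook on c4, and plays Rc5, Ra5, Ra4. The knight guards c5 and a5. The last move is safe because a3, b4 and b5 were covered before it.

Let C = (a–c, 1–3). After Ra4, the only empty uncovered square of C is c1 in the bishop case and b1 in the knight case. All neighbours of that square were covered before Ra4, so Black cannot reply by moving there. After the reply, the Black king is thus outside C and off the a-file.

White continues Rb4, Rc4, Rd4, and the king guards all three squares. The Black king cannot cross rank 4. It cannot enter C either, since c2, d2 and d3 are covered, and so is d1 (by the bishop) or c1 (by the knight).

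If after one of these three moves the rook sees the Black king above it on its file, we are done. Otherwise, a Black king above rank 4 has stayed to the right of the rook. A Black king below rank 4 ends outside C and off the covered d-file. In both cases it is in (e–h, 1–8), and we reflect in the diagonal a1–h8. ∎

A *box configuration* is the following configuration with White to move:

- The rook is on rank 4 and on one of the files c–g. We take its square as (0,0).
- White knows that the Black king is in the *box* {(x,y) : x ≥ 1, 1 ≤ y ≤ 4}.
- The White king is on (−1,2).
- The minor piece is a knight on (0,−1) or a bishop on (−1,3).

Either minor piece covers (1,1), the only square of the box adjacent to the rook.

Squares to the left of the rook's file or below its rank are not adjacent to the box. Pieces there also do not obstruct the two lines that enclose it. Moves to such squares are therefore safe as long as the rook is guarded or (1,1) remains covered. We call them *regrouping moves*.

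**Lemma 12.** *From the configuration of Lemma 11, White reaches a box configuration up to reflection.*

*Proof.* White brings a bishop to c2, or a knight to d2 (from c2 via a1 and b3). White then plays Rc4, Kb3, Ra4, Rb4, Rc4. The rook is always guarded, and the other two pieces stay below rank 4.

**Case 1: The rook does not see the Black king on its file after either of the last two moves.** Then the Black king is in (d–h, 5–8). White regroups with Nb1, Nc3 or with Bd1, Bf3, Bb7, followed by Kb4, Kb5, Kb6.

**Case 2: It does.** Then the Black king is now in (a–d, 5–8). White plays Re4, where the minor piece guards the rook.

Reflect the board from left to right. The White king is now on g3, the rook on d4, and the knight on e2 or the bishop on f2. The Black king is in (e–h, 5–8). White regroups with Kf3, Ke3, then with Nc1, Nd3 or with Bg3, Bc7, and finally with Kd2, Kc3, Kc4, Kc5, Kc6. ∎

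### 4.3 Stage 3: Shrinking the box

**Lemma 13.** *From a box configuration with a knight, White wins or reaches a box configuration with the rook one file further right.*

*Proof.* White plays three moves.

1. **N(−1,1).** This is safe, as the Black king is not on (1,1).
2. **R(1,0).** The knight guards the rook. The White king covers (0,1), (0,2) and (0,3), so Black replies to a file ≥ 2 or to (0,4).
3. **K(−2,3).** This is safe, as neither the White king nor the knight is adjacent to (0,4).

A Black king on (0,4) is now trapped. The White king covers (−1,3) and (−1,4), the knight covers (0,3), and the rook covers (1,3) and (1,4).

If the game goes on, the Black king is on a file ≥ 2, so file 2 exists. White regroups with

K(−1,2), K(0,1), N(0,−1), N(2,−2), N(0,−3), N(1,−1), K(0,2).

This is a box configuration with the rook on (1,0). ∎

A bishop guards squares of only one colour, so with a bishop the rook advances two files at a time.

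**Lemma 14.** *From a box configuration with a bishop, White wins or reaches a box configuration with the rook two files further right.*

*Proof.* The White king covers (0,1), (0,2) and (0,3), and the bishop covers (0,4) and (1,1). If the rook is on the g-file, R(1,0) is therefore safe and traps the Black king.

Otherwise White plays R(2,0), where the bishop guards the rook. Black replies either to a file ≥ 3 or to file 1. In the second case, we call the Black king a *stray*. The table lists where a stray can be after each reply.

| Step | White's move | Possible squares of a stray |
|---|---|---|
| 1 | R(2,0) | (1,2), (1,3), (1,4) |
| 2 | B(0,2) | (0,4), (1,2), (1,4) |
| 3 | B(−1,3) | (−1,4), (1,3), (1,4) |
| 4 | B(0,2) | (0,4), (1,2), (1,4) |
| 5 | R(2,4) | none |

To check the table, note that the rook covers file 2 and the White king covers the ring around (−1,2). From (0,2), the bishop covers (1,1), (1,3), (−2,4), (2,0) and (2,4). From (−1,3), it covers (0,4), (1,1) and (2,0). Throughout, the king guards the bishop and the bishop guards the rook, so all five moves are safe.

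White always plays steps 1–3, and these reveal whether there is a stray. After the bishop's move in step 2:

- a stray on (1,2) is trapped;
- a stray on (1,3) is seen;
- a stray on (1,4) must move to (0,4), where it is seen in step 3.

If White has seen a stray, steps 4 and 5 trap it. Otherwise the Black king is on a file ≥ 3, and White regroups with

K(0,1), K(1,1), B(0,2), B(1,3), K(1,2).

This is a box configuration with the rook on (2,0). ∎

The rook can move to the right only finitely often. Lemmas 9–14 therefore give our last result.

**Theorem 15.** *Let White have a king, a rook, and either a bishop or a knight, and move first against a lone king. Suppose that the White king is not on an edge and is adjacent to the minor piece.*

1. *If White knows the initial position, White can guarantee a win, wherever the rook and the Black king start.*
2. *If the rook is also adjacent to the White king, White can guarantee a win without knowing where the Black king starts.*

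## 5 Final Comments and Open Questions

From a known position, the queen wins within 47 moves and a single rook wins with probability one. A rook and a minor piece guarantee a win once the king is off the edge and guards the minor piece.

Unlike the two-rook theorem of [4], Theorem 15 restricts the starting position. Some positions lose material at once. For example, with the White king on h1, the rook on e5, a bishop on d3 and the Black king on d4, Black can safely take a piece after every White move. We have not determined exactly which starting positions are won.

We do not claim that 47 is optimal, and we have not shown that the strategies of Section 4 finish within 50 moves. The exact worst-case lengths remain open, as do the endgames with two minor pieces and no rook.

Finally, Theorems 6 and 15 use the small size of the board, while Theorem 8 does not. Does a queen, or a rook with a minor piece, still guarantee a win on arbitrarily large boards?
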